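\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E\,}
\newcommand{\PP}{\mathbf P}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[An entropic converse bound]{An entropic converse bound in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"otze and Zaitsev estimate the concentration function of a weighted sum from above by that of a symmetric compound Poisson law. We prove an inequality in the opposite direction for sums of arbitrary independent discrete random vectors with finite entropies. It bounds from below the concentration function of every part of the distribution of the sum that has mass at least $\alpha\in(0,1)$. The comparison law is a fixed convolution power of this distribution, convolved with a compound Poisson law in which an atom $p$ of a summand has the weight $\lambda p\log(1/p)$. The inequality holds for $\lambda>1/\alpha$ and fails for $\lambda<1/\alpha$. It yields a necessary condition for the absolute continuity of series of such summands. For an infinitely divisible law without Gaussian component whose spectral measure consists of atoms $b_k\to0$, this is the classical sufficient condition of integrability of the characteristic function, with $b_k$ replaced by $\lambda b_k\log(1/b_k)$. Every $\lambda>1$ is allowed, and $\lambda=1$ is not.
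\end{abstract}

\maketitle

This paper determines how much can be lost when the Littlewood--Offord problem with discrete summands is reduced to infinitely divisible distributions, as in G\"otze and Zaitsev \cite{GZ}. That reduction controls the most probable values of a sum. We show that a reduction of the same kind controls its typical values from below, once the atoms of the spectral measure are multiplied by logarithmic weights, and we find the best constant in front of these weights. The proof rests on a reverse hypercontractive inequality whose exponents do not depend on the atoms of the summands.

The concentration function of a finite Borel measure $V$ on $\R^d$ is
$$
Q(V,\tau)=\sup_{x\in\R^d}V\{x+\tau B\},\qquad \tau\ge0,
$$
where $B$ is the closed Euclidean ball of radius $1/2$ centered at zero. Let $X,X_1,\ldots,X_n$ be independent identically distributed (i.i.d.) random variables, let $a_1,\ldots,a_n\in\R^d$, and let $F_a$ be the distribution of $\sum_kX_ka_k$. The problem of estimating $Q(F_a,\tau)$ goes back to Littlewood and Offord \cite{LO}; see Nguyen and Vu \cite{NV} for a survey. Let $H$ be the distribution with characteristic function
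$$
\widehat H(t)=\exp\Big(-\frac12\sum_{k=1}^n\big(1-\cos\langle t,a_k\rangle\big)\Big).
$$
It was shown in \cite{EZ}, \cite{EGZ} that
\begin{equation}\label{gz}
Q(F_a,\tau)\le c(d)\,Q(H^{p},\varepsilon),\qquad p=\PP\{|X_1-X_2|>\tau/\varepsilon\},
\end{equation}
for all $\tau,\varepsilon>0$, and the dependence on the law of $X$ was refined in \cite{GZ}. Inequality \eqref{gz} makes Arak's theory of concentration functions \cite{AZ} available for weighted sums.

The maximum in the definition of $Q$ may be created by an event of very small probability. To describe typical values one has to bound $Q(V,\tau)$ from below for every measure $V$ that is majorized by the distribution of the sum and carries a given part of its mass. For infinite sums, the corresponding question is that of absolute continuity. By the theorems of Jessen and Wintner \cite{JW} and Hartman and Wintner \cite{HW}, a convergent series of independent discrete summands has either a singular or an absolutely continuous distribution. The same is true of an infinitely divisible law with a discrete spectral measure. Integrability of the characteristic function is sufficient for absolute continuity, but it is far from necessary; see \cite[Section 27]{Sato} and \cite{KS}.

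Several comparisons between typical and maximal concentration are known. Samorodnitsky's inequality \cite{Sam} gives one for binary linear codes. Dadush and Regev \cite{DR} compare the $L^1$ and $L^\infty$ mixing times of Brownian motion on flat tori. Jain, Sah and Sawhney \cite{JSS} relate the concentration of a sum with random signs to the number of its values. Kittle and Kogler \cite{KK} prove that an absolutely continuous self-similar measure has a density in $L^p$ for some $p>1$. Blachar, Hermon and Salez \cite{BHS} estimate the fluctuations of the logarithm of the probability of a typical value for random walks on Abelian groups. Our main concern is with summands that have arbitrarily many, arbitrarily rare values.

We use the following notation. The distribution of $Y$ is $\mathcal L(Y)$, the unit mass at $y$ is $E_y$, and $\overline F$ is the reflection of $F$ in the origin. Measures are multiplied by convolution, and real powers of infinitely divisible laws have the usual meaning. The relation $V\le F$ means that $V\{A\}\le F\{A\}$ for all Borel sets $A$. The entropy of a discrete distribution is $\Ent(F)=\sum_xF\{x\}\log(1/F\{x\})$. The letter $c$ stands for positive absolute constants, and $c(\,\cdot\,)$ for positive quantities that depend on the indicated arguments only. Their values may change from place to place. We write $A\ll_dA'$ for $A\le c(d)A'$, and similarly with other subscripts. Finally, $q'=q/(q-1)$ and $\log^+y=\max\{\log y,0\}$.

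Recall Ess\'een's inequality \cite{Ess}.

\begin{lemma}\label{ess}
For any distribution $F$ on $\R^d$ and any $\tau>0$,
$$
Q(F,\tau)\ll_d\tau^d\int_{\|t\|\le1/\tau}|\widehat F(t)|\,dt.
$$
\end{lemma}

If $\widehat F\ge0$, the two sides are of the same order (see \cite{GZ}). We shall also use the elementary inequalities
\begin{equation}\label{elem}
|\widehat F(t)|^2\le\exp\big(-(1-|\widehat F(t)|^2)\big),\qquad 1-\cos jy\le j^2(1-\cos y),\quad j\in\mathbf Z.
\end{equation}
\medskip

We now state the main result. Let $Y_1,\ldots,Y_n$ be independent discrete random vectors in $\R^d$ whose distributions $F_k$ have finite entropies. Put $p_k(x)=F_k\{x\}$, $F=F_1\cdots F_n$, and
\begin{equation}\label{psi}
\Psi(t)=\sum_k\sum_{x,y}p_k(x)\,p_k(y)\,\log\frac1{p_k(x)}\;\big(1-\cos\langle t,x-y\rangle\big).
\end{equation}
Let $D$ be the symmetric compound Poisson distribution with $\widehat D=e^{-\Psi}$. The mass of its spectral measure is at most $\sum_k\Ent(F_k)$.

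The same definitions apply to summands with values in a countable Abelian group $\Gamma$. Then $t$ runs through the dual group $\widehat\Gamma$, the symbol $\cos\langle t,x\rangle$ means $\operatorname{Re}t(x)$, the measure $dt$ is the Haar probability measure, and $Q(V,0)$ is the largest atom of $V$.

\begin{theorem}\label{main}
Let $0<\alpha<1$ and $\lambda>1/\alpha$. There is a positive integer $m$, depending on $\alpha$ and $\lambda$ only, with the following property. For any independent discrete $Y_1,\ldots,Y_n\in\R^d$ with finite entropies, any measure $V\le F$ of total mass at least $\alpha$, and any $\tau>0$,
\begin{equation}\label{m1}
Q(F^mD^\lambda,\tau)\ll_d\tau^d\int_{\|t\|\le1/\tau}|\widehat F(t)|^m e^{-\lambda\Psi(t)}\,dt\ll_{d,\alpha,\lambda}Q(V,\tau).
\end{equation}
For summands with finite entropies in a countable Abelian group $\Gamma$,
\begin{equation}\label{m2}
Q(F^mD^\lambda,0)\le\int_{\widehat\Gamma}|\widehat F(t)|^m e^{-\lambda\Psi(t)}\,dt\ll_{\alpha,\lambda}Q(V,0).
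\end{equation}
\end{theorem}

The constants depend neither on $n$ nor on the distributions of the summands. For comparison, let $D_0$ be defined like $D$, with $\log(1/p_k(x))$ replaced by $1/2$. Lemma~\ref{ess}, its converse and \eqref{elem} give
$$
Q(V,\tau)\le Q(F,\tau)\ll_dQ(D_0,\tau).
$$
This is the estimate from which the proof of \eqref{gz} starts.

\begin{corollary}\label{cent}
For any $\lambda>1$ there is $m=m(\lambda)$ such that, for any independent discrete summands with finite entropies in any Abelian group,
\begin{equation}\label{ent}
Q(F^mD^\lambda,0)\le e^{-\Ent(F)}.
\end{equation}
\end{corollary}

To see this, fix $\alpha\in(1/\lambda,1)$ and $\varepsilon>0$, and let $\Gamma$ be the group generated by the values of the summands. Place independent copies of the summands in each coordinate of $\Gamma^l$. Let $V$ be the restriction of $F^{\otimes l}$ to its atoms of mass at most $e^{-l(\Ent(F)-\varepsilon)}$. By the law of large numbers, $V$ has mass at least $\alpha$ for large $l$. Apply \eqref{m2}, take roots of order $l$, and let $l\to\infty$ and then $\varepsilon\to0$.

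The restrictions on $\lambda$ cannot be weakened, apart possibly from the endpoints. Let $n=1$ and $F=(1-\alpha)E_0+V$, where $V$ has $l$ atoms of mass $\alpha/l$ outside zero. Then, as $l\to\infty$,
$$
\Ent(F)=\alpha\log l+O(1),\qquad Q(F^mD^\lambda,0)\ge(1-\alpha)^me^{-\lambda\Ent(F)}.
$$
Hence, whatever $m$ is, Theorem~\ref{main} fails for $\lambda<1/\alpha$, and \eqref{ent} fails for $\lambda<1$. The factor $F^m$ is needed too. If $Y_k$ is uniformly distributed on the $k$th coordinate subgroup of $(\mathbf Z/2\mathbf Z)^n$, then $Q(F,0)=2^{-n}$, whereas $Q(D^\lambda,0)=2^{-n}(1+2^{-\lambda})^n$.

For weighted sums we obtain the following converse to \eqref{gz}.

\begin{corollary}\label{clo}
Let $X$ be a non-degenerate integer-valued random variable with $\E X^2\log(2+|X|)<\infty$ whose characteristic function has no real zeros. Let $0<\alpha<1$ and $p=\PP\{X_1\ne X_2\}$. There is $\Lambda$, depending on $\alpha$ and $\mathcal L(X)$ only, such that
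$$
Q(H^\Lambda,\tau)\ll_{d,\alpha}Q(V,\tau)\le Q(F_a,\tau)\ll_dQ(H^p,\tau)
$$
for all $a_1,\ldots,a_n\in\R^d$, all $\tau>0$ and all $V\le F_a$ of mass at least $\alpha$.
\end{corollary}

The last inequality follows from \eqref{gz} with $\varepsilon=2\tau$. For the first one, put $p(x)=\PP\{X=x\}$. Treating separately the integers with $p(x)\ge(2+|x|)^{-8}$ and the others, we see that $\sum_x(1+x^2)p(x)\log(1/p(x))<\infty$. By \eqref{elem}, the function $\Psi$ of the summands $X_ka_k$ is therefore at most a constant multiple of $-\log\widehat H$. The same holds for $-\log|\widehat F_a|$, since the characteristic function $\chi$ of $X$ satisfies
$$
-\log|\chi(y)|^2\le\frac{1-|\chi(y)|^2}{\min|\chi|^2}\le\frac{\E(X_1-X_2)^2}{\min|\chi|^2}\,(1-\cos y).
$$
It remains to apply Lemma~\ref{ess} and \eqref{m1} with $\lambda=2/\alpha$.
\medskip

We turn to infinite sums. For them the series \eqref{psi} takes values in $[0,\infty]$.

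\begin{theorem}\label{ac}
For any $\lambda>1$ there is $m=m(\lambda)$ with the following property. Let $Y_1,Y_2,\ldots$ be independent discrete random vectors in $\R^d$ with finite entropies. If $\sum_kY_k$ converges almost surely and its distribution $F$ is absolutely continuous, then
\begin{equation}\label{nec}
\int_{\R^d}|\widehat F(t)|^m\,e^{-\lambda\Psi(t)}\,dt<\infty.
\end{equation}
\end{theorem}

By the law of pure types, divergence of the integral \eqref{nec} implies that $F$ is singular.

\begin{corollary}\label{cid}
Let $F$ be an absolutely continuous infinitely divisible distribution on $\R^d$ with no Gaussian component and with L\'evy spectral measure $\sum_kb_kE_{a_k}$, where $b_k>0$. Then, for any $\lambda>1$,
\begin{equation}\label{id1}
\int_{\R^d}\exp\Big(-\sum_kb_k\Big(\lambda\log^+\frac1{b_k}+c(\lambda)\Big)\big(1-\cos\langle t,a_k\rangle\big)\Big)\,dt<\infty.
\end{equation}
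In particular, if $b_k\to0$, then, for any $\lambda>1$,
\begin{equation}\label{id2}
\int_{\R^d}\exp\Big(-\lambda\sum_kb_k\log\frac1{b_k}\,\big(1-\cos\langle t,a_k\rangle\big)\Big)\,dt<\infty.
\end{equation}
\end{corollary}

Indeed, split each mass $b_k>1$ into equal parts lying in $(1/2,1]$. Then $F$ is the law of a series of independent shifted summands $\nu a$, where $\nu$ is a Poisson variable with mean $b\le1$. Let $\nu'$ be an independent copy of $\nu$. By \eqref{elem}, the contribution of such a summand to $\Psi(t)$ is at most $1-\cos\langle t,a\rangle$ multiplied by
$$
\E(\nu-\nu')^2\Big(b+\nu\log\frac1b+\log\nu!\Big)\le(b+2b^2)\log\frac1b+cb\le b\log\frac1b+cb.
$$
Consequently,
\begin{equation}\label{poi}
|\widehat F(t)|^me^{-\lambda\Psi(t)}\ge\exp\Big(-\sum_kb_k\Big(\lambda\log^+\frac1{b_k}+c\lambda+m\Big)\big(1-\cos\langle t,a_k\rangle\big)\Big),
\end{equation}
and \eqref{id1} follows from \eqref{nec}. To obtain \eqref{id2}, use \eqref{id1} with a smaller $\lambda$ and note that finitely many terms change the integrand by a bounded factor.

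\begin{corollary}\label{cfin}
Under the conditions of Theorem~\ref{ac}, assume that all atoms of all summands have mass at least $\delta>0$. Then $F^l$ has a bounded continuous density for every integer $l\ge c\log(2/\delta)$.
\end{corollary}

In fact, $\Psi\le\log(1/\delta)\sum_k(1-|\widehat F_k|^2)$, so that $e^{-\Psi}\ge|\widehat F|^{2\log(1/\delta)}$ by \eqref{elem}. Thus \eqref{nec} with $\lambda=2$ shows that $\widehat F^{\,l}$ is integrable.

The next theorem shows that the logarithmic weights and the constant in front of them are the right ones for infinite sums as well. For $0<\delta\le1/2$, consider all almost surely convergent real series $\sum_kX_ka_k$ with i.i.d.\ $X_k$ such that $\PP\{X_k=1\}=1-\PP\{X_k=0\}=\delta$. Let $l(\delta)$ be the least $l$ such that $F^l$ has a bounded density whenever the distribution $F$ of such a series is absolutely continuous.

\begin{theorem}\label{sharp}
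{\rm(a)} There is an absolutely continuous infinitely divisible distribution on $\R$ with no Gaussian component and with spectral measure $\sum_kb_kE_{a_k}$, where the $a_k$ are distinct and $b_k\to0$, for which the integral \eqref{id2} diverges at $\lambda=1$.

{\rm(b)} We have $l(\delta)=(1+o(1))\log(1/\delta)$ as $\delta\to0$.
\end{theorem}

Without the logarithms, \eqref{id2} is sufficient for absolute continuity when $\lambda\le2$. We do not claim that \eqref{nec} or \eqref{id2} is itself sufficient, so a gap between the necessary and the sufficient condition remains. Theorem~\ref{sharp} shows that it cannot be narrowed by lowering the constant in the necessary one.

Our last corollary says that the Fourier bound for the mixing time of a random walk on a finite Abelian group loses at most the logarithm of the number of possible steps. No symmetry, laziness or lower bound on the probabilities of the steps is required.

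\begin{corollary}\label{cmix}
Let $G$ be a distribution with at most $n$ atoms on a finite Abelian group $\Gamma$. Assume that, for an integer $T\ge1$, the total variation distance from $G^T$ to the uniform distribution is at most $1/4$. Then, for all integers $l\ge cT\log(2n)$,
$$
\max_{x\in\Gamma}\big|\,|\Gamma|\,G^l\{x\}-1\big|\le\sum_{t\ne0}|\widehat G(t)|^l\le\frac14.
$$
\end{corollary}

Consider the compound Poisson law with spectral measure $16T\,G\overline G$. It has fewer than $T$ jumps with probability less than $1/8$. Delete from the spectral measure the atoms of mass less than $1/(8n^2)$. Their total mass is at most $1/8$, so the resulting law $F$ is within $1/2$ of the uniform distribution. Let $V$ be the minimum of these two measures, and apply \eqref{m2} with $\alpha=1/2$ and $\lambda=3$. Inequality \eqref{poi} remains true in $\Gamma$, since coincidences among the multiples of $a$ only increase the atoms of $\nu a$. We obtain
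$$
\sum_t\exp\big(-cT\log(2n)\,(1-|\widehat G(t)|^2)\big)\le c.
$$
Corollary~\ref{cmix} now follows from \eqref{elem} and from the bound $|\widehat G(t)|^T\le1/2$ for $t\ne0$. The mixture of $E_0$ and the uniform distribution with weights $1/4$ and $3/4$ shows that the factor $\log(2n)$ is needed.
\medskip

The proof of Theorem~\ref{main} uses the following notion. Let $s>1$. We call a pair $(F,U)$ of distributions on a countable Abelian group $\Gamma$ {\it $s$-admissible} if
\begin{equation}\label{adm}
\sum_xF\{x\}\,\log\sum_yf^s(x+y)\,U\{y\}\ \ge\ s\log\sum_zf(z)\,FU\{z\}
\end{equation}
for every positive function $f$ on $\Gamma$ that is bounded away from $0$ and $\infty$.

This is a reverse hypercontractive inequality. Such inequalities were introduced by Borell \cite{Bor}; for their use with indicators of sets see \cite{MORSS}. Mossel, Oleszkiewicz and Sen \cite{MOS} proved them for any pair of random elements whose joint law majorizes a multiple of the product of its marginals, with exponents depending on this multiple. In our situation the available multiple is of the order of the smallest atom of $F$, and may be zero. The new step is Lemma~\ref{key}, in which rare atoms are compensated by Poisson jumps with logarithmic weights. The tensorization argument in Lemma~\ref{tens} is standard. The averaging by Jensen's inequality at the end of the proof of Theorem~\ref{main} follows \cite{GZ}.

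\begin{lemma}\label{tens}
If $(F_1,U_1)$ and $(F_2,U_2)$ are $s$-admissible, then so is $(F_1F_2,U_1U_2)$.
\end{lemma}

\noindent{\bf Proof.} Put
$$
f_1(x)=\Big(\sum_yf^s(x+y)\,U_1\{y\}\Big)^{1/s},\qquad f_2(x)=\sum_zf(x+z)\,F_2U_2\{z\}.
$$
For fixed $x_1$, the admissibility of $(F_2,U_2)$ and Minkowski's inequality give
\begin{multline*}
\sum_{x_2}F_2\{x_2\}\log\sum_yf_1^s(x_1+x_2+y)\,U_2\{y\}\\
\ge s\log\sum_zf_1(x_1+z)\,F_2U_2\{z\}\ge\log\sum_yf_2^s(x_1+y)\,U_1\{y\}.
\end{multline*}
Integrate with respect to $F_1\{dx_1\}$ and apply \eqref{adm} for $(F_1,U_1)$ to $f_2$. $\square$\medskip

Put $\omega(y)=\min\{y^2,|y|\}$. This function increases with $|y|$, and $\omega(y+z)\le4\omega(y)+4\omega(z)$. The next lemma extends the variance bound of Dembo, Kagan and Shepp \cite{DKS} to functions which are controlled only in $L^q$, with $q$ close to one.

\begin{lemma}\label{conc}
For any $q>1$, $K\ge1$ and $0<\eta<1$ there is an integer $N=N(q,K,\eta)$ with the following property. Let $\xi_1,\ldots,\xi_N\in\Gamma$ be i.i.d., let $\zeta\in\Gamma$ be independent of them, and let $g$ be a non-negative function of $\xi_1+\dots+\xi_N+\zeta$ with $\|g\|_q\le K$. Then
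$$
\E\omega\big(\mathbf E(g\mid\xi_1)-\E g\big)\le20\,\eta\;\E\omega(g-1).
$$
\end{lemma}

\noindent{\bf Proof.} Choose $T\ge2$ and then $N$ so that
$$
K^qT^{1-q}\le\min\{e^{-2}\eta^4,\ \eta/K\},\qquad N\ge\max\{T,\,4q'\}/\eta.
$$
Put $w=\E\omega(g-1)$, $h_1=(g-1)\mathbf 1\{g\le T\}$ and $h_2=(g-1)\mathbf 1\{g>T\}$. By symmetry, $\mathbf E(h_i\mid\xi_j)=u_i(\xi_j)$, where the functions $u_1,u_2$ do not depend on $j$.

The variables $u_1(\xi_j)-\E h_1$ are the projections of $h_1$ on $N$ mutually orthogonal subspaces. Hence, by Bessel's inequality,
\begin{equation}\label{c1}
\E\omega\big(u_1(\xi_1)-\E h_1\big)\le\E h_1^2/N\le Tw/N\le\eta w.
\end{equation}

Let $\beta=\E h_2$. Then $\beta\le w$ and $\beta\le K^qT^{1-q}$. The number $J$ of indices $j$ with $u_2(\xi_j)>\eta$ is binomial, with success probability at most $\beta/\eta$. By Chernoff's bound,
$$
\PP\{J>\eta N\}\le(e\beta/\eta^2)^{\eta N}\le\beta^{\eta N/2}\le\beta^{2q'}.
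$$
By symmetry and H\"older's inequality,
$$
\E u_2(\xi_1)\mathbf 1\{u_2(\xi_1)>\eta\}=\E h_2J/N\le\eta\beta+K\beta^2\le2\eta\beta.
$$
Since $\omega(y)\le\eta y$ for $0\le y\le\eta$, and $|u_2-\beta|\le\max\{u_2,\beta\}$, we get
\begin{equation}\label{c2}
\E\omega\big(u_2(\xi_1)-\beta\big)\le\omega(\beta)+\E\omega(u_2(\xi_1))\le4\eta\beta\le4\eta w.
\end{equation}
The lemma follows from \eqref{c1} and \eqref{c2}. $\square$

\begin{lemma}\label{key}
For any $s\ge5$ there is an integer $N=N(s)$ with the following property. Let $F$ be a distribution on $\Gamma$ with atoms $p_x$ and finite entropy. Then there is a distribution $U$ on $\Gamma$ such that $(F,U)$ is $s$-admissible and, for every character $t$,
\begin{equation}\label{cf}
|\widehat F(t)\widehat U(t)|\ge|\widehat F(t)|^N\exp\Big(-\sum_xp_x\Big(\frac{\log(1/p_x)}{s-3}+5\Big)\big(1-\cos\langle t,x\rangle\big)\Big).
\end{equation}
\end{lemma}

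\noindent{\bf Proof.} The number $N$ will be chosen at the very end, and no other constant will depend on it. Throughout, $x$ runs through the atoms of $F$. Put
$$
\ell_x=\log\frac4{p_x},\qquad\mu_x=\frac{p_x\ell_x}{s-3},\qquad R=\sum_{j=0}^\infty2^{-j-1}F^j.
$$
Note that $\sum_x\mu_x<\infty$. Take independent random elements $\xi_1,\ldots,\xi_N$ with distribution $F$, Poisson variables $\nu_x$ with means $\mu_x$, and $\zeta$ with distribution $R\overline R$. Define
$$
W=\xi_2+\dots+\xi_N+\sum_x\nu_xx+\zeta,\qquad Y=\xi_1+W,\qquad U=\mathcal L(W).
$$
We have
$$
|\widehat R|^{-2}=|2-\widehat F|^2\le1+4(1-\operatorname{Re}\widehat F)\le\exp\big(4(1-\operatorname{Re}\widehat F)\big).
$$
Since $\log4\le s-3$, this proves \eqref{cf}.

For a bounded function $h\ge0$ write $h_*(x)=\E h(x+W)$. The symbols $\E h$ and $\|h\|_q$ will refer to the random variable $h(Y)$. For a set $\Delta$ of atoms put $\nu_\Delta=\sum_{x\in\Delta}\nu_x$ and $\mu_\Delta=\sum_{x\in\Delta}\mu_x$.

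Since $R\ge\frac12FR$, we have $U\ge\frac12FU$. Since $\overline R\ge\frac12p_xE_{-x}\overline R$, we have $E_xU\ge\frac12p_xU\ge\frac14p_xFU$. Thus
\begin{equation}\label{har}
h_*(x)\ge e^{-\ell_x}\,\E h.
\end{equation}
The Poisson identity $\E\nu_xh(Y)=\mu_x\,\E h(x+Y)$ and the bound $FU\le2U$ give
\begin{equation}\label{mec}
\E\nu_\Delta h(Y)\le2\sum_{x\in\Delta}\mu_x\,h_*(x).
\end{equation}

Fix $\theta=\theta(s)\in(0,1)$ so small that $1-\theta-2\theta\log(1/\theta)\ge(s-3)/(s-2)$. We claim that, if $\E h=1$ and $h_*\le\theta$ on $\Delta$, then
\begin{equation}\label{bad}
(s-3)\,\mu_\Delta\le(s-2)\,q'\log\|h\|_q\qquad\text{for any }q>1.
\end{equation}
Indeed, let $b=\log(1/\theta)/q'$. Apply Jensen's inequality to the probability measure $h(Y)\,d\PP$, together with \eqref{mec}, and then H\"older's inequality:
$$
e^{-2b\theta\mu_\Delta}\le\E h(Y)e^{-b\nu_\Delta}\le\|h\|_q\,e^{-(1-\theta)\mu_\Delta/q'}.
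$$
Taking logarithms, we obtain \eqref{bad}.

Let $f$ be as in \eqref{adm}. By homogeneity we may assume that $\E f=1$. We have to show that
$$
I=\sum_xp_x\log(f^s)_*(x)\ge0.
$$

{\it Step $1$: reduction to functions that are bounded in $L^{1+1/s}$.} Let $A\subset\Gamma$ and $\beta=\PP\{Y\in A\}>0$. Take $h=\mathbf 1_A/\beta$ and $\Delta=\{x:h_*(x)\le\theta\}$. Here $q'\log\|h\|_q=\log(1/\beta)$. By \eqref{har} and \eqref{bad},
$$
\sum_xp_x\log h_*(x)\ge\log\theta-\sum_{x\in\Delta}p_x\ell_x=\log\theta-(s-3)\mu_\Delta\ge\log\theta+(s-2)\log\beta.
$$
For $A=\{f>y\}$ we have $f^s\ge y^s\beta h$, and therefore
$$
I\ge\log\big(\theta\,y^s\,\PP\{f(Y)>y\}^{s-1}\big),\qquad y>0.
$$
If the right-hand side is non-negative for some $y$, we are done. Otherwise $\PP\{f(Y)>y\}\le(\theta y^s)^{-1/(s-1)}$ for all $y>0$. From now on let $q=1+1/s$. Since $q<s/(s-1)$, it follows that
\begin{equation}\label{lq}
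\|f\|_q\le K,\qquad\text{where }K=K(s)\ge2.
\end{equation}

{\it Step $2$: truncation.} Put $M=K^{2q'}$. Let $\varphi(y)=y^s$ for $0\le y\le M$, and continue $\varphi$ to $y>M$ by its tangent at $M$. The function $\varphi$ is convex and increasing, and $\varphi(y)\le\min\{y^s,\,sM^{s-1}y\}$. Put $g=\varphi(f)$ and $v=\E g-1$. Then
\begin{equation}\label{g}
I\ge\sum_xp_x\log g_*(x),\qquad1\le\E g\le\|g\|_q\le K_1=sM^{s-1}K.
\end{equation}
The function $\varphi(y)-1-s(y-1)$ is positive for $y\ne1$. It is of order $(y-1)^2$ near $1$ and of order $y$ at infinity. Hence $\omega(\varphi(y)-1)$ is at most $c(s)$ times this function. As $\E f=1$, we obtain
\begin{equation}\label{om}
\E\omega(g-1)\le c(s)\,v.
\end{equation}

{\it Step $3$: the atoms at which $g_*$ is small.} Put
$$
\theta_1=\min\Big\{\theta,\ \frac1{4s},\ \frac1{4\log M}\Big\},\qquad\Delta=\{x:g_*(x)<\theta_1^s\}.
$$
By Jensen's inequality, $\varphi(f_*)\le g_*$, so that $f_*\le\theta_1$ on $\Delta$. Now \eqref{bad} and \eqref{lq} give $\mu_\Delta\le2q'\log K=\log M$. By \eqref{mec},
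$$
\E f(Y)\mathbf 1\{\nu_\Delta\ge1\}\le2\theta_1\mu_\Delta\le1/2.
$$
The event $\{\nu_\Delta=0\}$ has probability $e^{-\mu_\Delta}$. The conditional mean of $f(Y)$ on this event is therefore at least $e^{\mu_\Delta}(1-2\theta_1\mu_\Delta)$, and this number lies in $[0,M]$. Applying Jensen's inequality on the event, we get
\begin{equation}\label{gain}
\E g\ge e^{(s-1)\mu_\Delta}(1-2\theta_1\mu_\Delta)^s\ge e^{(s-1-4s\theta_1)\mu_\Delta}\ge e^{(s-2)\mu_\Delta}.
\end{equation}

{\it Step $4$: conclusion.} Put $y_x=g_*(x)/\E g-1$, so that $\sum_xp_xy_x=0$. For $x\notin\Delta$ we have $1+y_x\ge\theta_1^s/K_1$, whence
$$
\log(1+y_x)\ge y_x-c(s)\,\omega(y_x)\ge y_x-c(s)\,\omega\big(g_*(x)-\E g\big).
$$
For $x\in\Delta$ we have $y_x<0$, and \eqref{har} gives $\log(1+y_x)\ge y_x-\ell_x$. By \eqref{g},
$$
I\ge\log\E g-(s-3)\mu_\Delta-c(s)\sum_xp_x\,\omega\big(g_*(x)-\E g\big).
$$
By \eqref{gain}, the first two terms together are at least
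$$
\frac{\log(1+v)}{s-2}\ge\frac v{(s-2)K_1}.
$$
Take $N=N(q,K_1,\eta)$ from Lemma~\ref{conc}. By that lemma and \eqref{om}, the last term is at most $c(s)\,\eta\,v$ in absolute value. If $\eta=\eta(s)$ is small enough, then $I\ge0$. $\square$\medskip

\noindent{\bf Proof of Theorem~\ref{main}.} The first inequalities in \eqref{m1} and \eqref{m2} follow from Lemma~\ref{ess} and from Fourier inversion. We prove the second ones. Multiplying $V$ by a constant not exceeding one, we may assume that its mass equals $\alpha$. Since $\lambda>1/\alpha$, we can fix $s\ge5$, depending on $\alpha$ and $\lambda$ only, such that
$$
r=\lambda(s-3)>\sigma=s/\alpha.
$$

In the Euclidean case let $\Gamma$ be the group generated by the values of the summands. Fix $z=(z_1,\ldots,z_n)\in\Gamma^n$, and apply Lemma~\ref{key} to each of the distributions $\mathcal L(Y_k-z_k)$. Admissibility is preserved when the first member of a pair is shifted. By Lemma~\ref{tens}, we obtain a distribution $U$ such that $(F,U)$ is $s$-admissible and
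\begin{equation}\label{low}
|\widehat F(t)\widehat U(t)|^r\ge|\widehat F(t)|^{Nr}e^{-\Psi_z(t)},
\end{equation}
where
$$
\Psi_z(t)=\sum_k\sum_xp_k(x)\Big(\lambda\log\frac1{p_k(x)}+5r\Big)\big(1-\cos\langle t,x-z_k\rangle\big).
$$

Apply \eqref{adm} to $f=\max\{\mathbf 1_A,\varepsilon\}$ and let $\varepsilon\to0$. This gives
$$
\sum_xF\{x\}\log U\{A-x\}\ge s\log FU\{A\}
$$
for every set $A$. The logarithms on the left are non-positive, so the inequality remains true when $F\{x\}$ is replaced by $V\{x\}$. Jensen's inequality for the probability measure $V/\alpha$ then yields
\begin{equation}\label{sets}
VU\{A\}\ge\alpha\,\big(FU\{A\}\big)^\sigma.
\end{equation}

Let $L$ be the uniform distribution on $\tau B$, and write $|A|$ for Lebesgue measure. By the convexity of $y^\sigma$, inequality \eqref{sets} holds for Borel sets $A$ with $U$ replaced by $UL$. The density of $VUL$ does not exceed $Q(V,\tau)/|\tau B|$. Thus the density $u$ of $FUL$ satisfies
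$$
\Big(\int_Au\,dx\Big)^\sigma\le\gamma\,|A|,\qquad\gamma=\frac{Q(V,\tau)}{\alpha\,|\tau B|}.
$$
For $A=\{u>y\}$ we have $|A|\le y^{-1}\int_Au\,dx$, and so
$$
\int_{\{u>y\}}u\,dx\le\min\big\{1,\ (\gamma/y)^{1/(\sigma-1)}\big\}.
$$
Integrating this with respect to $d\big(y^{1/(r-1)}\big)$, we find that
$$
\int u^{r'}dx\le\frac{r-1}{r-\sigma}\;\gamma^{1/(r-1)}.
$$
Since $r>2$, the Hausdorff--Young inequality gives
$$
(2\pi)^{-d}\int|\widehat F\widehat U\widehat L|^r\,dt\le\Big(\int u^{r'}dx\Big)^{r-1}\ll_{\alpha,\lambda}\gamma.
$$
For $\|t\|\le1/\tau$ we have $\widehat L(t)\ge\cos(1/2)$. By \eqref{low},
\begin{equation}\label{unif}
\tau^d\int_{\|t\|\le1/\tau}|\widehat F(t)|^{Nr}e^{-\Psi_z(t)}\,dt\ll_{d,\alpha,\lambda}Q(V,\tau),
\end{equation}
uniformly in $z$.

Now let $z_1,\ldots,z_n$ be random, with distributions $F_1,\ldots,F_n$. Jensen's inequality and \eqref{elem} show that
$$
\E e^{-\Psi_z(t)}\ge\exp\Big(-\lambda\Psi(t)-5r\sum_k\big(1-|\widehat F_k(t)|^2\big)\Big)\ge e^{-\lambda\Psi(t)}\,|\widehat F(t)|^{10r}.
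$$
Averaging \eqref{unif} over $z$, we obtain \eqref{m1} for any integer $m\ge(N+10)r$.

The proof of \eqref{m2} is the same. One takes $L=E_0$, counting measure in place of Lebesgue measure, and $\gamma=Q(V,0)/\alpha$. The Hausdorff--Young inequality on $\Gamma$ holds with constant one. $\square$\medskip

\noindent{\bf Proof of Theorem~\ref{ac}.} Put $\alpha=(1+1/\lambda)/2$, and take $m$ from Theorem~\ref{main}. Let $S$ be the sum of the series, $w$ its density, and $S_n$ the partial sums. Choose $K$ such that $\PP\{w(S)\le K\}>\alpha$, and fix $\tau>0$. For large $n$, the measure
$$
V\{A\}=\PP\big\{S_n\in A,\ w(S)\le K,\ \|S-S_n\|\le\tau\big\}
$$
has mass at least $\alpha$. Moreover, $V\le\mathcal L(S_n)$ and $Q(V,\tau)\le K\,|3\tau B|$. Apply \eqref{m1} to $Y_1,\ldots,Y_n$. The integrand can only decrease when the remaining summands are included. Hence
$$
\int_{\|t\|\le1/\tau}|\widehat F(t)|^me^{-\lambda\Psi(t)}\,dt\ll_{d,\lambda}K.
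$$
It remains to let $\tau\to0$. $\square$\medskip

The examples for Theorem~\ref{sharp} are built from blocks on successive scales. Within a block the weights are chosen at random, as in the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{ex}
For $j\ge j_0$, let $L_j\ge4j^8$ be primes, and put $P_j=L_{j_0}\cdots L_j$, $P_{j_0-1}=1$.

{\rm(i)} Let $\xi_j=(\xi_{ji})_{1\le i\le j^4}$ be independent random vectors whose coordinates are non-negative integers with means at most one. Assume that there are sets $T_j\subset\{0,\ldots,L_j-1\}^{j^4}$ for which the numbers
$$
\varepsilon_j=\PP\{\xi_j\notin T_j\}+\Big(L_j\max_{x\in T_j}\PP\{\xi_j=x\}\Big)^{1/2}
$$
have a finite sum. Then there are distinct numbers $a_{ji}\in[1/P_j,1/P_{j-1})$ such that $S=\sum_{j,i}\xi_{ji}a_{ji}$ has an absolutely continuous distribution.

{\rm(ii)} Let $Z_j$ be independent random variables with $\PP\{Z_j=0\}\ge2/L_j$ and $\E|Z_j|\le Cj^4/P_{j-1}$ for some constant $C$. Then $\sum_jZ_j$ has no bounded density.
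\end{lemma}

\noindent{\bf Proof.} (i) Fix $j$, and let $g$ be uniformly distributed on $\{0,\ldots,L_j-1\}^{j^4}$. For given $g$ and a residue $y$ modulo $L_j$, put
$$
\rho(y)=\PP\{\xi_j\in T_j,\ \langle\xi_j,g\rangle\equiv y\}.
$$
For distinct $x,x'\in T_j$, the congruence $\langle x,g\rangle\equiv\langle x',g\rangle$ has probability $1/L_j$. Therefore
$$
\mathbf E_g\sum_y\Big(\rho(y)-\frac{\PP\{\xi_j\in T_j\}}{L_j}\Big)^2\le\max_{x\in T_j}\PP\{\xi_j=x\}.
$$
By the Cauchy--Schwarz inequality, the total variation distance between the law of $\langle\xi_j,g\rangle$ modulo $L_j$ and the uniform law has mean at most $\varepsilon_j$. It is thus at most $2\varepsilon_j$ with probability at least $1/2$. The probability that two coordinates of $g$ coincide, or that one of them vanishes, is at most $j^8/L_j\le1/4$. Hence we can fix a vector $g_j$ with distinct non-zero coordinates $g_{ji}$ for which the distance is at most $2\varepsilon_j$.

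Put $a_{ji}=g_{ji}/P_j$ and $G_j=\langle\xi_j,g_j\rangle$. The series $S=\sum_jG_j/P_j$ converges, since its mean is at most $\sum_jj^4/P_{j-1}$. Couple the $G_j$ with independent integer-valued variables $G_j'$ that are uniform modulo $L_j$ and satisfy $\PP\{G_j\ne G_j'\}\le2\varepsilon_j$. By the Borel--Cantelli lemma, $S'=\sum_jG_j'/P_j$ converges and $S-S'$ is rational almost surely.

Let $l\ne0$ be an integer, and let $j$ be the first index for which $P_j$ does not divide $l$. Then $\E\exp(2\pi ilG_j'/P_j)=0$. Hence $S'$ is uniformly distributed modulo one, and its law is absolutely continuous. If $A$ is a null set, then so is $A+\mathbf Q$. Thus the law of $S$ is absolutely continuous too.

(ii) We have $\sum_{i>j}\E|Z_i|\le C'j^4/P_j$ with $C'$ independent of $j$. Require that $Z_{j_0}=\dots=Z_j=0$, and apply Markov's inequality to the remaining terms. This gives
$$
\PP\Big\{\Big|\sum_iZ_i\Big|\le2C'j^4/P_j\Big\}\ge2^{j-j_0}/P_j.
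$$
As $j\to\infty$, this is incompatible with a bounded density. $\square$\medskip

\noindent{\bf Proof of Theorem~\ref{sharp}.} In both parts $j_0$ is sufficiently large, and the primes $L_j$ exist by Bertrand's postulate.

(a) Let the $\xi_{ji}$ be independent Poisson variables with means $1/j$. Choose a prime $L_j$ between $\exp(j^3\log j+j^3/3)$ and twice this number. Let $T_j$ consist of the vectors $x$ with non-negative integer coordinates such that
$$
\Big|\sum_ix_i-j^3\Big|\le\frac{j^3}{3\log j}.
$$
By Chebyshev's inequality, $\PP\{\xi_j\notin T_j\}\le9j^{-3}\log^2j$. For $x\in T_j$,
$$
\PP\{\xi_j=x\}\le e^{-j^3}j^{-\sum_ix_i}\le\exp\big(-j^3\log j-2j^3/3\big).
$$
Thus Lemma~\ref{ex}(i) applies. It gives an absolutely continuous infinitely divisible law with spectral measure $\sum_{j,i}j^{-1}E_{a_{ji}}$.

For this law and $\lambda=1$, the integrand in \eqref{id2} is the characteristic function of a sum $\sum_jZ_j$ of independent symmetric compound Poisson variables. The variable $Z_j$ has total intensity $j^3\log j$ and jumps $\pm a_{ji}$. Hence
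$$
\PP\{Z_j=0\}\ge e^{-j^3\log j}\ge2/L_j,\qquad\E|Z_j|\le j^4/P_{j-1}.
$$
By Lemma~\ref{ex}(ii), the sum has no bounded density. Therefore the integral diverges.

(b) For the summands $Y_k=X_ka_k$, formula \eqref{psi} gives
$$
\Psi=\frac12\log\frac1{\delta(1-\delta)}\;\sum_k\big(1-|\widehat F_k|^2\big).
$$
By \eqref{elem} and Theorem~\ref{ac}, for any $\lambda>1$,
\begin{equation}\label{up}
l(\delta)\le\lambda\log\frac1{\delta(1-\delta)}+m(\lambda)+1.
\end{equation}

Conversely, let $l$ be an integer with $1\le l\le(1-\delta)\log(1/\delta)$, and put $\varkappa=-l\log(1-\delta)$. Since $-\log(1-\delta)<\delta/(1-\delta)$, there is $\delta_1<\delta$ such that $\varkappa<\delta_1\log(1/\delta)$. Let the $\xi_{ji}$ be independent copies of $X_1$. Choose a prime $L_j$ between $2e^{\varkappa j^4}$ and $4e^{\varkappa j^4}$, and let $T_j$ consist of the zero-one vectors with at least $\delta_1j^4$ ones. Then $\PP\{\xi_j\notin T_j\}=O(j^{-4})$, and $\PP\{\xi_j=x\}\le\delta^{\delta_1j^4}$ for $x\in T_j$. Lemma~\ref{ex}(i) gives weights for which the law $F$ of the series is absolutely continuous.

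Let $Z_j$ be the sum of $l$ independent copies of $\sum_i\xi_{ji}a_{ji}$. Then
$$
\PP\{Z_j=0\}=e^{-\varkappa j^4}\ge2/L_j,\qquad\E|Z_j|\le lj^4/P_{j-1}.
$$
By Lemma~\ref{ex}(ii), $F^l$ has no bounded density. Hence $l(\delta)>(1-\delta)\log(1/\delta)$. Together with \eqref{up}, this proves the assertion. $\square$

\end{document}
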